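# Beyond Core-Sets: The Optimal Exponent for Densest k-Points on Sparse Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in high dimension, the Densest-kPoints-Mean and Densest-kPoints-Median problems ask for the $k$ points with the smallest 1-means or 1-median cost. Enumerating core-sets gives $(1+\epsilon)$-approximations, but the exponent of $n$ grows at least like $1/\epsilon$. Ding, Ma, and Yang asked whether faster schemes exist, in particular for $k\in\omega(1)\cap o(\log n)$.

We determine the best exponent for sparse points: it is $1/\sqrt\epsilon$. If every point has a bounded number of nonzero coordinates, both problems have deterministic schemes running in time $2^{\mathrm{poly}(1/\epsilon)}n^{O(1/\sqrt\epsilon)}$, for all $k$ and in any dimension. Under the Satisfiability Hypothesis, the exponent cannot be lowered to $(1/\epsilon)^{1/2-\delta}$, even with three nonzero coordinates per point. We also show that neither problem has a scheme with running time $f(k,\epsilon)n^{O(1)}$ unless FPT = W[1].

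## 1 Introduction

Finding one tight group in a large data set is the simplest form of clustering with outliers. Formally, given a multiset $P$ of $n$ points in $\Re^d$, we look for $C\subseteq P$ with $|C|=k$ that minimizes

$$\mathrm{var}(C)=\min_{u\in\Re^d}\sum_{p\in C}\|p-u\|^\gamma .$$

In the DENSEST-kPOINTS-MEAN problem, $\gamma=2$. In the DENSEST-kPOINTS-MEDIAN problem, $\gamma=1$.

A vector is *$s$-sparse* if it has at most $s$ nonzero coordinates, which form its *support*. For $s$-sparse inputs we may assume $d\le ns$. We write $p|_Z$ for $p$ with the coordinates outside $Z$ set to zero, and avg for an average over the point set under discussion. Throughout, $0<\epsilon\le 1/2$, and running times omit a polynomial in the bit length. Completing the square gives:

**Fact 1.1** *For weights $\mu_p>0$, the minimum of $\mathrm{avg}\,\mu_p\|p-u\|^2$ over all $u$ supported in $Z$ is*

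$$\mathrm{avg}\,\mu_p\|p\|^2-\frac{\|\mathrm{avg}\,\mu_p\,p|_Z\|^2}{\mathrm{avg}\,\mu_p}.$$

Ding, Ma, and Yang [8] showed that the Mean problem captures Binary Quadratic Programming (BQP) with a cardinality constraint. They used core-sets to approximate both problems, and asked how much faster this can be done when $k$ is neither constant nor large.

**Outline and Contributions.** Section 2 surveys earlier work and the tools we borrow. In Section 3, we prove two lower bounds, both for 3-sparse points. Approximation is W[1]-hard with parameters $k$ and $1/\epsilon$ (Theorem 3.3), and the exponent $(1/\epsilon)^{1/2-\delta}$ is impossible under the Satisfiability Hypothesis (Theorem 3.6). In Section 4, we give the matching algorithm for sparse points (Theorem 4.7) and apply it to BQP. Section 5 lists what remains open, including the exact exponent for dense points.

## 2 A Survey: Earlier Schemes and Tools

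### 2.1 Core-sets for Densest k-Points

Inaba, Katoh, and Imai [11] showed that $O(1/\epsilon)$ points of a cluster determine a good mean. Bădoiu, Har-Peled, and Indyk [2] proved a similar result for the median. Enumerating such points takes time $n^{O(1/\epsilon)}$ for the Mean problem and $n^{O(1/\epsilon^4)}$ for the Median problem [8].

Shenmaier gave a scheme with exponent $2/\epsilon+1$ for the Mean problem [18]. His candidate center sets [19] have exponent $O(\epsilon^{-1}\log\epsilon^{-1})$ and also cover the Median problem. We know of no earlier scheme with exponent $o(1/\epsilon)$, even for sparse points.

### 2.2 Tools for lower bounds

Kel'manov and Romanchenko [14] ruled out an FPTAS for the Mean problem unless P = NP, which leaves time $f(\epsilon)n^{O(1)}$ possible. Related parameterized lower bounds concern halfspaces with a margin [7], dense subgraphs [6], constraint satisfaction [3], and clustering with many centers [13].

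The Exponential Time Hypothesis was refuted in 2026 (see [16]). We use the older *Satisfiability Hypothesis* (SH) of Stearns and Hunt [20], which remains open. It is equivalent to the statement that, for every $\delta>0$, 3SAT on formulas of size $N$ cannot be solved in time $2^{O(N^{1-\delta})}$ [16]. Dinur's near-linear PCP theorem and the standard degree reduction give the following.

**Theorem 2.1 ([9, 17, 16])** *Consider 3CNF formulas with $N$ clauses and $O(1)$ occurrences of each variable. Under SH, for every $\delta>0$, time $2^{O(N^{1-\delta})}$ does not suffice to distinguish satisfiable formulas from those in which every assignment violates $\Omega(N)$ clauses.*

We also need the expansion of multiplicity codes, due to Kalev and Ta-Shma [12]. We include their argument, adapted to the form we use. For a polynomial $f$, let $J_yf=(f(y),f'(y),\dots,f^{(b-1)}(y))$.

**Lemma 2.2 (after [12])** *Let $Y$ be a set of $q>br$ elements of a field of characteristic greater than $r$. Let $\mathcal F$ be a nonempty set of polynomials of degree less than $r$, with $q|\mathcal F|<2^b$. Then*

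$$\sum_{y\in Y}|\{J_yf:f\in\mathcal F\}|\ge(q-br)|\mathcal F|.$$

**Proof.** By counting coefficients, some nonzero multilinear $Q_0(U_0,\dots,U_{b-1})$ vanishes at all the $J_yf$. Write $Q[f]=Q(f,f',\dots,f^{(b-1)})$. For multilinear $Q$ this has degree less than $br$, so $Q_0[f]=0$ for all $f\in\mathcal F$.

While $Q_j$ is not constant, take its highest variable $U_e$ and write $Q_j=U_eQ_{j+1}+R_j$, where $Q_{j+1}$ and $R_j$ use only lower variables. The sequence ends with a nonzero constant. Let $j(f)$ be the least $j$ with $Q_{j+1}[f]\ne0$. Call $y$ *good* for $f$ if $Q_{j(f)+1}[f](y)\neq0$. At least $q-br$ elements are good for each $f$. So it suffices to show that $J_yf\ne J_yg$ when $y$ is good for two distinct polynomials $f,g$.

If $j(f)<j(g)$, then $Q_{j(f)+1}$ vanishes at $J_yg$ but not at $J_yf$. Suppose instead that $j(f)=j(g)=j$ and $J_yf=J_yg$. Then $f-g$ vanishes at $y$ to some order $o$ with $b\le o<r$, and

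$$0=(f-g)^{(e)}Q_{j+1}[f]+g^{(e)}\big(Q_{j+1}[f]-Q_{j+1}[g]\big)+\big(R_j[f]-R_j[g]\big).$$

The first term vanishes at $y$ to order exactly $o-e$, and the others to higher order (contradiction). □

### 2.3 Tools for the algorithm

Our algorithm combines color-coding [1] with the greedy step of the Erdős–Rado sunflower lemma [10]. Listing partial solutions that have few realizations is in the spirit of Marx [15]. The potential argument in Lemma 4.5 resembles correlation rounding [4].

**Fact 2.3** *Given $n$ objects and $M$ labels, we can list $M^{h^2}\mathrm{poly}(n,h)$ labelings such that every labeling of at most $h$ objects extends to one on the list.*

Indeed, some function in a universal hash family [5] with $h^2$ buckets is injective on the $h$ objects, and we try all labelings of the buckets.

## 3 Densest k-Points vs. Dense Subgraphs

A *gap instance* consists of a graph, positive integers $W,K$ with $KW\ge32$, a number $0<g<1$, and integer vertex weights $1\le w_v\le w_{\max}\le W$. One of the following is promised.

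- **Yes:** some vertex set of weight exactly $W$ spans at least $K$ edges.
- **No:** every vertex set of weight at most $(1+g)W$ spans at most $(1-g)K$ edges.

### 3.1 From graphs to points

Each vertex becomes a pile of identical points, which is best taken whole or not at all. Each edge becomes points that are weakly attracted to two piles. The attraction must be as weak as $1/W^2$, or a large star would beat a dense subgraph.

Put

$$k=2KW,\quad \Delta=\frac{g}{32W^2},\quad \theta_v=\frac{w_v}{2W},\quad \beta_v=\frac1{1-\theta_v},\quad c_v=\frac{\Delta}{2\theta_v\sqrt{\beta_v}}\le\Delta W.$$

For each vertex $v$, create $\theta_vk$ copies of $\sqrt{\beta_v}\,e_v$. For each edge $ab$, create $W$ points $c_ae_a+c_be_b+\pi e'$. Here $e'$ is a new unit vector for each point, and $\pi$ satisfies $c_a^2+c_b^2+(1-1/k)\pi^2=1+\Delta$.

**Lemma 3.1** *For the Mean problem, the minimum of $\mathrm{var}(C)/k$ is at most $1-\Delta/2$ in the Yes case, and greater than $1-\Delta/2+g\Delta/4$ in the No case.*

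**Proof.** Suppose $C$ contains a fraction $x_v$ of pile $v$ and a set $E_C$ of edge points, of which $d_v$ involve $v$. We use Fact 1.1, the equation $\sum_v\theta_vx_v+|E_C|/k=1$, and the identity $x\theta\beta-x^2\theta^2\beta=x\theta+\beta\theta^2x(1-x)$. They give

$$\frac{\mathrm{var}(C)}k=1+\sum_v\beta_v\theta_v^2x_v(1-x_v)-\frac\Delta k\sum_{ab\in E_C}(x_a+x_b-1)-\sum_v\Big(\frac{c_vd_v}k\Big)^2. \tag{1}$$

In the Yes case, take the piles of the promised set and the points of $K$ of its edges. Each part has $k/2$ points, and (1) is at most $1-\Delta/2$.

For a general $C$, let $S=\{v:x_v>1/2\}$ and $\xi=\sum_v\min(x_v,1-x_v)$. Let $yk$ be the number of points of $E_C$ with both ends in $S$. We bound the three sums in (1).

- The first is at least $\xi/(8W^2)\ge4\Delta\xi$.
- The second is at most $(y+\xi)k$, since a term with an end outside $S$ is at most $\xi$.
- The third is at most $2\Delta^2W^2=g\Delta/16$, since $d_v\le k$ and $\sum d_v\le2k$.

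So $\mathrm{var}(C)/k\ge1-\Delta(y-\xi+g/16)$. If $\mathrm{var}(C)/k\le 1-\Delta/2+g\Delta/4$, then $y-\xi\ge1/2-5g/16$. Thus $S$ spans at least $2Ky>(1-g)K$ edges. Its weight is $2W\sum_{v\in S}\theta_v\le2W(1-y+\xi)<(1+g)W$. This excludes the No case. □

For the Median problem we give each point a long private coordinate. This device is also used in [13], but we need a sharper error estimate.

**Lemma 3.2** *For either problem, a gap instance reduces to $(1+\epsilon)$-approximation on 3-sparse points, with $k=2KW$ and $\epsilon=\Theta\big(g^4/(w_{\max}W)^2\big)$. The reduction takes time polynomial in the size of the graph, $K$, $W$, and $1/g$.*

**Proof.** The Mean case follows from Lemma 3.1. For the Median case, fix a $k$-set of the points above. Let $\nu\le2$ be its average squared distance to its centroid, and put $\theta=w_{\max}/W$.

Every point has squared norm $1+O(\theta)$ and $\ell_1$-norm $O(1)$, and every coordinate of the centroid is $O(\theta)$. Hence the squared distances to the centroid are all $1+O(\theta)$. Their variance $\zeta$ is therefore $O(\theta^2)$.

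Now give each point a new coordinate of value $\Lambda\ge10$. A rotation merges the two private coordinates of an edge point, so the points stay 3-sparse. Let $c$ be the new centroid. The numbers $\|p-c\|^2$ have average $\nu'=\nu+(1-1/k)\Lambda^2$ and still have variance $\zeta$. Since $k\geq64$, every vector $z$ satisfies

$$\mathrm{avg}\,\langle p-c,z\rangle^2\le(\sqrt\nu+\Lambda/\sqrt k)^2\|z\|^2\le\nu'\|z\|^2/8.$$

So the numbers $\|p-c-z\|^2$ have average $a=\nu'+\|z\|^2$ and variance at most $2\zeta+\nu'\|z\|^2$. Apply $\sqrt x\ge1+\frac{x-1}2-\frac{(x-1)^2}2$ to these numbers divided by $a$:

$$\mathrm{avg}\,\|p-c-z\|\ge\sqrt a-\frac{2\zeta+\nu'\|z\|^2}{2a^{3/2}}\ge\sqrt{\nu'}-\frac{\zeta}{\nu'^{3/2}}.$$

At $z=0$ the average is at most $\sqrt{\nu'}$. Thus, for the Median problem, $(\mathrm{var}(C)/k)^2$ lies in $[\nu'-2\zeta/\nu',\,\nu']$.

Take $\Lambda$ to be a large constant times $w_{\max}/g$. Then $2\zeta/\nu'\le g\Delta/8$, so half of the gap in Lemma 3.1 survives. The relative gap is $\Omega(g\Delta/\Lambda^2)$, as claimed. Finally, rounding the coordinates to $O(\log(1/\epsilon))$ bits preserves the gap up to a constant factor. □

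To test for a clique of size $W\ge5$, use unit weights, $K=\binom W2$, and $g=1/W^2$. Both $k$ and $\epsilon$ then depend only on $W$. Therefore:

**Theorem 3.3** *Unless FPT = W[1], neither problem has a $(1+\epsilon)$-approximation algorithm with running time $f(k,\epsilon)n^{O(1)}$ for a computable $f$, even on 3-sparse points.*

### 3.2 From formulas to graphs

For the sharp exponent, we need gap instances in which $1/g$ and $w_{\max}$ are tiny powers of $W$. Start from a formula as in Theorem 2.1. Fix a constant $m\ge2$, and let $r=\lceil N^c\rceil$ for a constant $0<c<1/(4m)$. Hidden constants may depend on $m$, and $\tilde O$ hides powers of $\log N$. A *line* always means an axis-parallel line of a grid.

**Lemma 3.4** *For some $L=\Theta(N/r^m)$, we can give each line of $[r]^m$ a polynomial-time checkable constraint on labels in $\{0,1\}^L$ at its points, such that the following holds. If the formula is satisfiable, some labeling satisfies all lines. Otherwise, every labeling violates $\Omega(r^{m-1})$ lines.*

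**Proof.** We use two-phase routing [21]. Let $R=r^m$, and spread the variables and the clauses evenly over the grid. For each occurrence of a variable, send a packet from the variable's point $a$ to the clause's point $a'$, through an intermediate point $a''$. Each phase corrects the $m$ coordinates in order. Packets with the same $(a,a')$ are spread evenly over the $R$ choices of $a''$.

A pair $(a,a'')$ then carries $O(N/R^2+R)$ packets. At a given step of the first phase, exactly $R$ such pairs pass through a given point. The second phase is symmetric. So each point has $O(N/R+R^2)=O(N/R)$ visits.

A label has one bit for each variable at the point and one for each visit. We require that a packet starts with its variable's bit, that it keeps this bit at each step, and that the arriving bits satisfy each clause. The constraint of a line consists of all requirements that involve only its points.

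A satisfying assignment gives a labeling that meets all requirements. Conversely, a violated line is visited by $O(rN/R)$ packets. A clause whose packets visit no violated line is satisfied by the stored variable bits. So in the unsatisfiable case, $\Omega(R/r)$ lines are violated. □

A dense subgraph is free to use many labels at one point and none at another. We prevent this by encoding the labels with derivatives.

Let $b=\lceil\log_2N\rceil$ and $q=4(4m+3)br$. Let $\mathbb F$ be a prime field with $q<|\mathbb F|\le2q$. A *symbol* is a tuple $\sigma=(\sigma_\alpha)$ of vectors in $\mathbb F^L$, indexed by $\alpha\in\{0,\dots,b-1\}^m$. The graph has two kinds of vertices.

- A *point vertex* has weight $m$. It is a pair $(z,\sigma)$, where $z\in[q]^m$ and $\sigma$ is a symbol.
- A *line vertex* has weight $q$. It consists of a line $\ell$ of $[q]^m$, say in direction $i$, and a polynomial $f_\alpha$ for each $\alpha$ with $\alpha_i=0$. These polynomials have degree less than $r$ and coefficients in $\mathbb F^L$. If $\ell$ meets $[r]^m$, then $f_0(1),\dots,f_0(r)$ must be 0/1 labels satisfying its constraint.

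For each $z\in\ell$, join the line vertex to $(z,\sigma)$, where $\sigma_{\alpha+je_i}=f_\alpha^{(j)}(z_i)$. Put

$$W=2mq^m,\qquad K=mq^m,\qquad g=c_0r^{m-1}/q^m,$$

with $c_0>0$ a sufficiently small constant.

**Lemma 3.5** *This is a Yes instance if the formula is satisfiable, and a No instance otherwise.*

**Proof.** Interpolate a satisfying labeling by a polynomial $G$ of degree less than $r$ in each variable. At each $z$, choose the symbol $(\partial^\alpha G(z))_\alpha$. On each line, choose the restrictions of the $\partial^\alpha G$. These vertices have weight $W$ and span $K$ edges.

Conversely, suppose a set of weight $\lambda W\le(1+g)W$ spans more than $(1-g)K$ edges. Pick a direction $i$ and a point $z$ uniformly, and define three random variables.

- $\nu=\nu(z)$ is the number of chosen point vertices at $z$.
- $\chi$ is the number of chosen line vertices on the line through $z$ in direction $i$.
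- $e$ is the number of those line vertices that are joined to a chosen point vertex at $z$.

Then $\lambda=(\mathbf E\nu+\mathbf E\chi)/2$ and $\mathbf Ee>1-g$. Put $\rho=\mathbf E|\chi-\nu|$ and $\Gamma=|1-\lambda|+\rho/2$. We claim that $\Gamma\le6g$.

A tuple $(f_\alpha)$ can be viewed as one polynomial over an extension field of $\mathbb F$. Since $q\chi\le2W<2^b$ for large $N$, Lemma 2.2 applies to each line. Call $\chi$ minus the number of distinct symbols of these line vertices at $z$ the *loss* at $z$. The total loss on a line is at most $br\chi$, and it is zero if $\chi\le1$. So it is at most $2br|\chi-1|$. Since $e$ is at most $\min(\chi,\nu)$ plus the loss,

$$1-g<\lambda-\frac\rho2+\frac{2br}q\,\mathbf E|\chi-1|.$$

Together with $|1-\lambda|\le1-\lambda+2g$, this gives

$$\Gamma\le3g+\frac{\mathbf E|\chi-1|}{2(4m+3)}. \tag{2}$$

Now move between two independent uniform points $z,z'$, one coordinate at a time. Since $\chi$ is constant along its line, $\mathbf E|\nu(z)-\nu(z')|\le2m\rho$. Also $|\mathbf E\nu-1|\le\Gamma$. Hence $\mathbf E|\nu-1|\le(4m+1)\Gamma$ and $\mathbf E|\chi-1|\le(4m+3)\Gamma$. Substituting in (2) proves the claim.

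We also have $e\le\chi$ and $\mathbf E[\chi-e]\le\Gamma+g$. So $\nu=\chi=e=1$ for all but $O(gq^m)$ pairs $(i,z)$.

Label $z\in[r]^m$ by $\sigma_0$ if $(z,\sigma)$ is its only chosen vertex and $\sigma_0\in\{0,1\}^L$, and arbitrarily otherwise. Every line with no exceptional pair is satisfied. Thus only $O(c_0r^{m-1})$ lines are violated, and the formula is satisfiable by Lemma 3.4. □

**Theorem 3.6** *Assume SH, and fix $a\ge1$ and $0<\delta<1/2$. Neither problem has a $(1+\epsilon)$-approximation algorithm with running time*

$$2^{(k/\epsilon)^a}\,n^{O((1/\epsilon)^{1/2-\delta})},$$

*even on 3-sparse points with $k\in\omega(1)\cap o(\log n)$.*

**Proof.** Take $m=\lceil3/\delta\rceil$ and apply Lemma 3.2 to the graph above. We get

$$\log n=\tilde O(N/r^{m-1}),\qquad k=\tilde O(r^{2m}),\qquad 1/\epsilon=\tilde O(r^{2m+6}).$$

Choose $c$ so small that $(k/\epsilon)^a\le\sqrt N$. Since $\log n\ge L=\Omega(N^{3/4})$, the value of $k$ is in the stated range. The logarithm of the total running time, including the reduction, is at most

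$$\sqrt N+\tilde O\big(Nr^{-(m-1)+(m+3)(1-2\delta)}\big)\le\sqrt N+\tilde O(N/r^2).$$

This contradicts Theorem 2.1. □

## 4 Faster Approximation Algorithms for Sparse Points

The main idea is as follows. Once a few points of an optimal solution are guessed, any further piece of it either has few candidates or has many interchangeable copies. Pieces of the first kind can be enumerated cheaply. If pieces of the second kind interacted strongly with the rest, then their copies would interact strongly with each other and would beat the optimum. We show that this makes the error after $O(t)$ guesses of order $1/t^2$, whereas core-sets give $1/t$.

### 4.1 A weighted problem

We first solve a problem that covers both objectives. There are $n$ *items*. Item $a$ has a cost $b_a$, a mass $\mu_a>0$, and an $s$-sparse vector $v_a$. For $y\in[0,1]^n$, put $b(y)=\frac1k\sum_ay_ab_a$, and define $\mu(y)$ and $v(y)$ in the same way. We identify sets with their indicator vectors. The goal is to minimize

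$$\Phi(y)=b(y)-\|v(y)\|^2/\mu(y)$$

over $k$-sets. Let $\Phi_{\min}$ be the minimum. Since $\Phi$ is concave, $\Phi(y)\ge\Phi_{\min}$ also holds for fractional $y$ with $\sum_ay_a=k$.

**Assumption 4.1** *The costs, masses, and vector entries take at most $M$ values, and $t$ is a power of two. There are a $k$-set $C^*$ and a number $V$ with*

$$\Phi(C^*)\le\Phi_{\min}+V/t^2,\qquad \frac1k\sum_{a\in C^*}\|v_a\|^2/\mu_a\le V.$$

Multiplying all masses by $c$ and all vectors by $\sqrt c$ changes nothing, so in the analysis we take $\mu(C^*)=1$. For disjoint nonempty sets $X_i\subseteq C^*$, the Cauchy–Schwarz inequality gives

$$\sum_i\|v(X_i)\|^2/\mu(X_i)\le V,\qquad \sum_i\|v(X_i)\|\le\sqrt V. \tag{3}$$

### 4.2 Enumeration algorithm

An *object* is an item or a coordinate. Let $S^*$ consist of $C^*$ and the supports of its vectors. It has at most $h=k(s+1)$ objects.

Using Fact 2.3, we guess a coloring that is injective on $S^*$, with $k$ colors for items and $ks$ other colors for coordinates. We also guess the *pattern* of each item of $C^*$: its cost, its mass, and its nonzero entries together with the colors of their coordinates. We delete every item that does not have the pattern guessed for its color.

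A *copy* is a set of objects with distinct colors that contains the support of each of its items. Its *shape* is its set of colors.

Given a list $\mathcal L$ of copies, a copy $K$, and a shape $\Sigma$, the *petals* are the sets $S\setminus K$ with $K\subsetneq S\in\mathcal L$ and $S$ of shape $\Sigma$. Choose pairwise disjoint petals greedily. If we reach $3kh$ of them, put $H(\mathcal L,K,\Sigma)=\emptyset$. Otherwise, let $H(\mathcal L,K,\Sigma)$ be their union. In that case it has fewer than $3kh^2$ objects and meets every petal.

Let $T=4t$. For each guess of coloring and patterns, we run the following algorithm, and we keep the best output.

> **SUNFLOWERSEARCH**
>
> 1. For $j=0,\dots,2^h$, list in $\mathcal L_j$ all copies that can be grown from $\emptyset$ by steps that add one new object, with its support if it is an item. At most $T$ steps may add an arbitrary item. Every other step must add an object of some $H(\mathcal L_i,K,\Sigma)$, where $i<j$ and $K$ is contained in the current copy.
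> 2. Try every $A\in\mathcal L_{2^h}$ and every partition of the item colors missing from $A$. For each part, take any member of $\mathcal L_{2^h}$ that contains $A$ and has all colors of the part, and select its items of those colors. If this is possible for all parts, the selected items and the items of $A$ form a candidate.
> 3. Output the candidate with the smallest $\Phi$.

A copy is grown in at most $h$ steps, and all but $T$ of them have $2^{O(h)}$ options. So each list has size at most $2^{O(h^2)}n^T$. The total time over all guesses is $(hM)^{O(h^2)}n^{O(t)}$.

### 4.3 Analysis

Fix the correct guess. The lists increase with $j$, and $S^*$ has at most $2^h$ subsets. So for some $j\ge1$, the lists $\mathcal L_{j-1}$ and $\mathcal L_j$ contain the same subsets of $S^*$.

Call a copy $B\subseteq S^*$ *closed* if $H(\mathcal L_{j-1},K,\Sigma)\cap S^*\subseteq B$ for all copies $K\subseteq B$ and all shapes $\Sigma$. The set $S^*$ is closed, and so is any intersection of closed sets. Hence every $X\subseteq S^*$ has a closure $\mathrm{cl}(X)$. The closure of at most $\rho$ items is said to have *rank* at most $\rho$. A closed set of rank at most $T$ can be grown in Step 1, so it belongs to $\mathcal L_j$, and hence to $\mathcal L_{j-1}$.

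**Lemma 4.2** *Let $Y$ and $B$ be closed, where $Y\not\subseteq B$ and $Y$ has rank at most $T$. Then there are $3kh$ copies with the shape of $Y$ that contain $Y\cap B$ and are otherwise pairwise disjoint.*

**Proof.** Take $K=Y\cap B$, and let $\Sigma$ be the shape of $Y$. If the greedy choice stops early, then $H(\mathcal L_{j-1},K,\Sigma)$ meets the petal $Y\setminus B$. This is impossible, because $B$ is closed. □

We call these copies a *sunflower* with *kernel* $Y\cap B$.

For a closed set $A$, divide the items $a\in C^*\setminus A$ into *classes* $X_1,X_2,\dots$ according to the set $\mathrm{cl}(A\cup\{a\})$. A closed superset of $A$ either contains a class or is disjoint from it. Let $x_i$ be $v(X_i)$ with the coordinates of $A$ set to zero. Define

$$D(A)=\sum_{i\ne j}\sum_z|x_i(z)x_j(z)|,\qquad \Phi_A=b(C^*)-\|v(C^*)|_A\|^2-\sum_i\|x_i\|^2.$$

So $D(A)$ measures the interaction between classes, and $\Phi_A$ is the objective without it. By (3), $D(A)\le V$. When $A$ grows, classes merge or disappear and more coordinates are set to zero, so $D(A)$ does not increase.

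**Lemma 4.3** *For each class $X_i$ of $A$, take any copy that contains $A$ and has all colors of $X_i$, and select its items of those colors. Together with the items of $A$, they form a $k$-set $C$ with $|\Phi(C)-\Phi_A|\le D(A)$. In particular, this holds for $C=C^*$.*

**Proof.** The set $C$ has one item of each color. So it agrees with $C^*$ in cost, in mass, and on the coordinates of $A$. For a coordinate $z\in S^*\setminus A$, the items selected for $X_i$ contribute $x_i(z)$ to one coordinate with the color of $z$. Hence the squared norm of $v(C)$ on this color differs from $\sum_ix_i(z)^2$ by at most $\sum_{i\ne j}|x_i(z)x_j(z)|$. □

It remains to show that $D(A)=O(V/t^2)$ for some $A$ of rank less than $T$. For a class $X_i$ of $A$, put

$$\kappa_i=\max\{\|x_i|_B\|^2: B\supseteq A\text{ closed},\ B\cap X_i=\emptyset\}.$$

This measures how much of $x_i$ can lie in a kernel. The next lemma is where the near-optimality of $C^*$ is used.

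**Lemma 4.4** *Let $A$ have rank less than $T$, let $1\le\ell\le t$, and suppose $\|x_i\|^2\le V/\ell^2$ for all classes. Then there are numbers $\pi_i\ge\mu(X_i)$ with $\sum_i\pi_i\le2$ and*

$$\sum_i\kappa_i/\pi_i\le4D(A)+10V/\ell^2.$$

**Proof.** We may assume there is at least one class. Consider the polytope of multiplicities $m_i\ge0$ with

$$\sum_i m_i|X_i|=\sum_i|X_i|,\qquad \sum_i m_i\mu(X_i)=\sum_i\mu(X_i).$$

It contains the all-ones vector, and each vertex has at most two nonzero entries. So there is a random vertex $m$ with $\mathbf Em_i=1$ for all $i$. Put $\pi_i=\mathbf{Pr}[m_i>0]$. Then $\sum\pi_i\le2$ and $\mathbf Em_i^2\ge1/\pi_i$. Also $\pi_i\ge\mu(X_i)$, because $m_i\mu(X_i)\le1$.

Given $m$, choose a *leader* uniformly from its support. For each $i$ in the support, apply Lemma 4.2 to $Y=\mathrm{cl}(A\cup X_i)$. For the leader use a set $B$ attaining $\kappa_i$, and for the other index use $B=A$. Since $3kh\ge h+kh+k$, we can choose $k$ petals from each sunflower so that all chosen petals are disjoint from each other and from $S^*$.

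Define a fractional solution $y$ as follows. The items of $A$ get weight 1. The items with the colors of $X_i$ get weight 1 in $\lfloor m_i\rfloor$ petals, and weight $m_i-\lfloor m_i\rfloor$ in one more. There are enough petals, as $m_i\le k$. Then $y$ has total weight $k$ and mass 1. Moreover, $b(y)$ and $v(y)|_A$ have expectations $b(C^*)$ and $v(C^*)|_A$.

Outside $A$, the two indices use disjoint coordinates. Let $\kappa=\kappa_i$ if $i$ is the leader, and $\kappa=0$ otherwise. Let $m_i'=\lfloor m_i\rfloor+(m_i-\lfloor m_i\rfloor)^2$, which lies in $[m_i-\frac14,m_i]$. Outside $A$, index $i$ contributes to $\|v(y)\|^2$ the amount

$$m_i^2\kappa+m_i'(\|x_i\|^2-\kappa)\ \ge\ m_i\|x_i\|^2+\tfrac12m_i^2\kappa-\tfrac34\|x_i\|^2.$$

Here we used $m_i^2-m_i\ge(m_i^2-1)/2$ and $\kappa\le\|x_i\|^2$. Taking expectations, with Jensen's inequality on the coordinates of $A$, we get

$$\Phi_{\min}\le\mathbf E\,\Phi(y)\le\Phi_A-\frac14\sum_i\frac{\kappa_i}{\pi_i}+\frac{3V}{2\ell^2}.$$

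Finally, $\Phi_A\le\Phi_{\min}+V/\ell^2+D(A)$ by Lemma 4.3 and Assumption 4.1. □

So small interaction forces small kernels. We now show that, after a few more guesses, small kernels force still smaller interaction.

**Lemma 4.5** *Let $A$ have rank at most $\rho$. Let $\ell\le t$ be a positive integer with $\rho+2\ell<T$. Then some closed set $B$ of rank at most $\rho+2\ell$ satisfies*

$$D(B)\le\frac4\ell\sqrt{V\big(4D(A)+10V/\ell^2\big)}.$$

**Proof.** While some class has $\|x_i\|>\sqrt V/\ell$, replace $A$ by $\mathrm{cl}(A\cup X_i)$. Each replacement adds at most one to the rank and does not increase $D$. The absorbed classes are disjoint, so by (3) there are fewer than $\ell$ replacements. Now Lemma 4.4 applies. Keep the resulting $X_i,x_i,\kappa_i,\pi_i$ fixed from here on.

For closed $B\supseteq A$, define two nonnegative potentials:

$$\Theta(B)=\sum_i\frac{\|x_i\|^2-\|x_i|_B\|^2}{\pi_i},\qquad \Psi(B)=\sum_{i:\,X_i\cap B=\emptyset}\frac{\kappa_i-\|x_i|_B\|^2}{\pi_i}.$$

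We have $\Theta(A)\le V$ by (3), and $\Psi(A)\le4D(A)+10V/\ell^2$ by Lemma 4.4. Put $B_j=\mathrm{cl}(B\cup X_j)$ and $\alpha_{ij}=\|x_i|_{B_j\setminus B}\|$, and let

$$\tau(B)=\sum_{i,j}\frac{\pi_j}{\pi_i}\alpha_{ij}^2,\qquad \sigma(B)=\sum_{i,j:\,X_i\cap B_j=\emptyset}\frac{\pi_j}{\pi_i}\alpha_{ij}^2.$$

If $X_i$ and $X_j$ lie in different classes of $B$, then $X_i\cap B_j=\emptyset$ or $X_j\cap B_i=\emptyset$. The common support of $x_i$ and $x_j$ lies in $B_i\cap B_j$, so $\sum_{z\notin B}|x_i(z)x_j(z)|\le\alpha_{ij}\alpha_{ji}$. By the Cauchy–Schwarz inequality,

$$D(B)\le2\sum_{i,j:\,X_i\cap B_j=\emptyset}\alpha_{ij}\alpha_{ji}\le2\sqrt{\sigma(B)\tau(B)}. \tag{4}$$

Start at $B=A$ and take $\ell$ random steps. Each step moves to $B_j$ with probability $\pi_j/2$, and stays at $B$ with the remaining probability. In expectation, a step decreases $\Theta$ by $\tau(B)/2$ and decreases $\Psi$ by at least $\sigma(B)/2$.

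So the expected sums of $\tau$ and $\sigma$ along the walk are at most $2V$ and $2\Psi(A)$. By (4) and Cauchy–Schwarz, the expected sum of $D$ is at most $4\sqrt{V\Psi(A)}$. On some walk, one of the $\ell$ terms is therefore small enough. □

Start from $\mathrm{cl}(\emptyset)$ and apply Lemma 4.5 with $\ell=1,2,4,\dots,t$. If $D\le1200V/\ell^2$ before a round, then after it

$$D\le4\sqrt{4810}\,V/\ell^2\le300V/\ell^2.$$

This is the hypothesis for the next round, and the first hypothesis holds since $D\le V$.

We end with a closed set $A$ of rank at most $4t-2$ and with $D(A)\le300V/t^2$. Both $A$ and every $\mathrm{cl}(A\cup X_i)$ are listed. So Step 2 forms a candidate from $A$ and its classes. Applying Lemma 4.3 to this candidate and to $C^*$ gives:

**Lemma 4.6** *Under Assumption 4.1, we can find a $k$-set $C$ with $\Phi(C)\le\Phi(C^*)+600V/t^2$ in time $(hM)^{O(h^2)}n^{O(t)}$.*

### 4.4 From points to items

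Let $C^*$, with center $u$, be optimal for the Mean or Median problem, and put $\mathrm{opt}=\mathrm{var}(C^*)/k$. Note that $C^*$ consists of $k$ nearest points to $u$. All guesses below are enumerated. We return the best result, evaluating var within a factor $1+\epsilon$ by convex programming.

**Normalizing.** Guess the point of $C^*$ nearest to $u$, and move it to the origin. The points become $2s$-sparse, and $\|p\|\le2\|p-u\|$ for $p\in C^*$. Let $C_0$ be $k$ points of smallest norm. If they are all zero, we are done. Otherwise, scale so that $\mathrm{avg}_{C_0}\|p\|^\gamma=1$. Then

$$\|u\|\le1,\qquad 1/4\le\mathrm{opt}\le1.$$

So an additive error $O(\epsilon)$ in $\mathrm{var}/k$ is enough.

Let $R$ be the largest norm in $C_0$. Then $C^*$ contains every point of norm less than $R-2$, and no point of norm more than $R+2$.

If $R\ge4/\epsilon$, it follows that $|C_0\setminus C^*|\le k(2/R)^\gamma$. These points are within $R+1$ of $u$, and those of $C^*\setminus C_0$ are at least $R-1$ away. Hence $\mathrm{var}(C_0)/k\le\mathrm{opt}+16/R$, and we output $C_0$. Otherwise, we delete all points of norm more than $R+2\le5/\epsilon$.

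**Adding masses.** For $\gamma=2$, the only allowed mass is $\mu=1$, and we put $c(\mu)=0$. For $\gamma=1$, the allowed masses are $\mu=1/(2\lambda)$ with $\lambda\in\{\epsilon,2\epsilon,\dots\}$ and $\lambda\le7/\epsilon$, and we put $c(\mu)=\lambda/2$. In both cases $\mu x^2+c(\mu)\ge x^\gamma$ for all $x\ge0$.

Given a set $Z$ of coordinates, a point $p$ with mass $\mu$ becomes an item with cost $\mu\|p\|^2+c(\mu)$ and vector $\mu\,p|_Z$. Fact 1.1 gives two properties.

(a) Every $k$-set $C$ has $\Phi(C)\ge\mathrm{var}(C)/k$, for all masses and all $Z$.

(b) If $Z$ contains all coordinates, then for suitable masses, $\Phi(C^*)\le\mathrm{opt}+\epsilon$ and $\mathrm{avg}_{C^*}\mu_p\|p\|^2\le4$.

For (b) with $\gamma=1$, choose $\lambda$ between $\|p-u\|$ and $\|p-u\|+\epsilon$.

All costs, masses, inverse masses, and norms are at most $\epsilon^{-O(1)}$. So there is $\delta=\epsilon^{O(1)}$ such that each of the following operations changes $\Phi$ and $\mathrm{avg}\,\mu_p\|p\|^2$ by at most $\epsilon$, for any set of points with masses:

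1. rounding coordinates toward zero to multiples of $\delta/s$;
2. deleting at most a $2\delta$ fraction of the set, and averaging over the rest;
3. removing from $Z$ any coordinates that are nonzero in less than a $\delta$ fraction of the set.

For the third, note that such a coordinate $z$ satisfies $(\mathrm{avg}\,\mu_pp(z))^2\le\delta\,\mathrm{avg}(\mu_pp(z))^2$. We perform the rounding. The item data then take $M=(s/\epsilon)^{O(1)}$ values.

**Reducing $k$.** Call a coordinate *heavy* if it is nonzero in at least $\delta k$ points of $C^*$, and *light* otherwise. There are at most $2s/\delta$ heavy coordinates.

Hash the coordinates universally into $\lceil4s^2/\delta^2\rceil$ buckets. Let $Z$ be the union of the buckets that contain a heavy coordinate. A given point uses a light coordinate of $Z$ with probability at most $\delta$. So we can guess a hash function and a set of buckets for which at most $\delta k$ points of $C^*$ do so. The other points of $C^*$ have at most $\tau=(s/\epsilon)^{O(s)}$ different *types* $(p|_Z,\|p\|^2,\mu_p)$.

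If $k\le\tau/\delta$, each point is an item and we put $k'=k$. Otherwise, let $B=\lfloor\delta k/\tau\rfloor$. Group the input points by $(p|_Z,\|p\|^2)$, and cut each group into as many *bundles* of $B$ points as possible. Each bundle is now one item.

Round the count of each of the $\tau$ types in $C^*$ down to a multiple of $B$. This discards at most $\delta k$ further points. The remainder is represented by $k'\le2\tau/\delta$ bundles with masses, where $(1-2\delta)k\le k'B\le k$. We guess $k'$. Conversely, any $k'$ bundles can be completed to $k$ points arbitrarily.

In both cases, we guess the masses of the $k'$ items that represent $C^*$, using Fact 2.3. By (a), (b), and the three operations above:

- these items have $\Phi\le\mathrm{opt}+O(\epsilon)$, and their average of $\|v_a\|^2/\mu_a$ is $O(1)$;
- any $k'$ items yield $k$ points with $\mathrm{var}/k\le\Phi+O(\epsilon)$, so $\Phi_{\min}\ge\mathrm{opt}-O(\epsilon)$.

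Thus Assumption 4.1 holds for $k'$-sets, with $t=\Theta(1/\sqrt\epsilon)$ and $V$ an absolute constant. Lemma 4.6 finds a solution with $\mathrm{var}/k\le\mathrm{opt}+O(\epsilon)$. Since $k'\le\min\{k,(s/\epsilon)^{O(s)}\}$, rescaling $\epsilon$ proves our main result.

**Theorem 4.7** *On $s$-sparse points in any dimension,* DENSEST-kPOINTS-MEAN *and* DENSEST-kPOINTS-MEDIAN *have deterministic $(1+\epsilon)$-approximation algorithms with running time*

$$\exp\Big(\min\big\{(ks/\epsilon)^{O(1)},\,(s/\epsilon)^{O(s)}\big\}\Big)\cdot n^{O(1/\sqrt\epsilon)}.$$

For every fixed $s\ge3$, this is $2^{\mathrm{poly}(1/\epsilon)}n^{O(1/\sqrt\epsilon)}$. By Theorem 3.6, the power $1/2$ of $1/\epsilon$ in such a bound is optimal under SH.

For BQP, take zero costs and unit masses, round the vector entries to multiples of $\Theta(\epsilon/s)$, and apply Lemma 4.6.

**Corollary 4.8** *Given $s$-sparse vectors of norm at most 1 with Gram matrix $Q$, we can maximize $x^TQx$ over $x\in\{0,1\}^n$ with $\sum_ix_i=k$, up to additive error $\epsilon k^2$, in time $\exp((ks/\epsilon)^{O(1)})\,n^{O(1/\sqrt\epsilon)}$.*

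## 5 Conclusion and Future Work

For the Mean and Median problems, the question of [8] has a two-sided answer. Unless FPT = W[1], the exponent of $n$ must grow with $1/\epsilon$. On sparse points, it can be made $O(1/\sqrt\epsilon)$ for every $k$. Under SH, this power of $1/\epsilon$ is best possible, already for $k\in\omega(1)\cap o(\log n)$.

Some questions remain.

What is the exponent for dense points? Our lower bound applies to them, but our algorithm needs sparsity. For the Mean problem, the answer lies between $(1/\epsilon)^{1/2-o(1)}$ and $O(1/\epsilon)$.

Can the factor in front of $n^{O(1/\sqrt\epsilon)}$ be made $2^{\mathrm{poly}(s/\epsilon)}$ for all $k$? It is currently far too large for practical use. Our method also does not cover DENSEST-kPOINTS-CENTER, because Lemma 4.4 needs an objective that is an average.
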